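# Private Memory in Probabilistic Opacity: Three States Approach the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Interval-valued Discrete Time Markov Chain (IDTMC) specifies a family of probabilistic systems. The disclosure of an $\omega$-regular secret is the supremum, over this family, of the probability that an observer who knows the system becomes certain of the secret. When edges can be blocked, a scheduler needs the history of the run to approach this supremum. We ask how much of the *hidden* history it needs.

Suppose the scheduler is given the time-stamped observation and the current states of the IDTMC and of a deterministic parity automaton for the secret. We prove that three private memory states always suffice to come arbitrarily close to the supremum. Two suffice for Büchi and co-Büchi automata, and weak automata need no private memory. The bounds three and two are tight: with one state fewer, disclosure can drop from $1$ to $0$. As a consequence, for rational intervals and letter-to-letter observers, disclosure is the value of a finite partially observable Markov decision process, and deciding whether it exceeds a threshold is $\Pi^0_2$-complete.

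## 1 Introduction

*Context and motivation.* A system is opaque [2] if an observer, who knows the system but sees only part of each run, can never be sure that the run belongs to a secret set. In a probabilistic system, the probability that the observer does become sure is called the *disclosure*. Bérard, Kouchnarenko, Mullins and Sassolas [1] lift this measure to specifications, given as IDTMCs [3], by taking the supremum over implementations. They compute it for scheduled implementations when no edge is *modal*, that is, when no edge can be blocked by giving it probability $0$. With modal edges, the scheduler decides which runs exist, and hence what the observer can deduce. They point out that its choices then depend on the history, and leave this case open.

Scheduler and observer form a coalition. One part of the history is common to both, and the rest is known only to the scheduler. How much of that private part must the scheduler store?

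$$
s\xrightarrow{[\frac13,\frac13]}a\qquad
s\xrightarrow{[\frac13,\frac13]}d\qquad
s\xrightarrow{[0,\frac13]}b\qquad
s\xrightarrow{[0,\frac13]}e\qquad
a,b,d\xrightarrow{[1,1]}s\qquad
e\xrightarrow{[1,1]}e
$$

**Fig. 1.** The specification $\mathcal S_1$. The initial state is $s$, each state is its own label, and only $e$ is visible.

Consider $\mathcal S_1$ in Fig. 1, with the secret "$e$ never occurs, and if $b$ occurs infinitely often then so does $a$". All runs avoiding $e$ look alike. A single such run outside the secret, even one of probability zero, therefore prevents all disclosure. Blocking $b$ removes such runs, but it sends probability $\frac13$ to $e$.

A good scheduler divides time into longer and longer rounds. It blocks $e$ as long as every round contains an $a$, and after a round without $a$ it blocks $b$ forever. Its disclosure can be made arbitrarily close to $1$. Besides the time, it remembers one of three facts: it is waiting for $a$, it has seen $a$ in this round, or it has given up.

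*Contribution.* We show that no specification and no $\omega$-regular secret require more than this. We count the memory states that a scheduler uses in addition to the time-stamped observation, the state of the IDTMC and the state of the automaton for the secret. The number needed to approach the worst case is as follows (Theorems 3.2 and 4.1).

| Automaton for the secret | Private states, sufficient and in general necessary |
|---|---|
| weak | 1 (no private memory) |
| Büchi or co-Büchi | 2 |
| parity, with three or more consecutive colors | 3 |

For the example above, two states fail whichever automaton is used for the secret. The upper bound also gives the exact degree of undecidability of the modal case, for rational intervals and letter-to-letter observers (Theorem 5.2).

The closest earlier work is by Bérard, Haddad and Lefaucheux [6], on Markov decision processes (MDPs) where the secret is a visit to a set of states and the observer knows the strategy. They show that strategies based on the observation and the current state suffice, and that maximal disclosure is undecidable. The first line of the table extends the former result, and the other lines show that it fails for richer secrets. In [5], the disclosing runs do not depend on the scheduler, so the problem reduces to maximizing the probability of a parity condition.

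For that maximization in countable MDPs, Kiefer, Mayr, Shirmohammadi and Totzke [7] prove that a step counter and one bit suffice. Their theorem does not apply here, because runs of probability zero affect disclosure. Berthon, Randour and Raskin [8] combine a sure and a probabilistic parity condition in a finite MDP, and we borrow their use of rounds with a fallback strategy. The new difficulty is that our fallback must be correct for a whole set of infinite observations, in general not regular, without knowing which one will occur.

*Organization of the paper.* Section 2 recalls the models. Section 3 defines private memory and gives the lower bounds. Section 4 proves the upper bounds, and Section 5 draws the consequences for complexity. Some proofs are given in the appendix.

## 2 Specifications, observers and disclosure

### 2.1 Models

**Definition 2.1 (IDTMC).** An IDTMC is a tuple $\mathcal S=(S,s_{init},T,\lambda)$ with a finite set of states $S$, an initial state, a labeling $\lambda:S\to\Sigma$ into a finite alphabet, and an interval $T(s)(s')\subseteq[0,1]$ for each pair of states.

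Intervals may be open or closed at either end, and edges that we do not list carry $[0,0]$. We also write $T(s)$ for the set of distributions $f$ on $S$ with $f(s')\in T(s)(s')$ for all $s'$. This set is convex, and we assume that it is nonempty.

A *probabilistic transition system* (PTS) is a countable Markov chain with labeled states whose transition distributions $\Delta(r)$ have finite support. Its *runs* are the paths from the initial state along edges of positive probability. They are infinite unless stated otherwise. The *trace* of a run is its sequence of labels.

**Definition 2.2 (Implementation [1,3]).** A PTS implements $\mathcal S$ if some relation $\mathcal R$ between their states contains the pair of initial states and satisfies the following. For each $(r,s)\in\mathcal R$, the states $r$ and $s$ have the same label, and some distribution $\delta_{r,s}$ on $\mathcal R$ has first marginal $\Delta(r)$ and second marginal in $T(s)$.

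A *scheduler* $A$ maps each finite sequence of states ending in $s$ to an element of $T(s)$. It unfolds $\mathcal S$ into an implementation [1], which we identify with $A$. Its probability measure is $\mathbf P_A$.

The secret $\varphi\subseteq\Sigma^\omega$ is given by a deterministic parity automaton (DPA), which accepts when the least color seen infinitely often is even. The DPA is *Büchi* if its colors lie in $\{0,1\}$ and *co-Büchi* if they lie in $\{1,2\}$. It is *weak* if the color is constant on each strongly connected component. A run is *secret* if its trace is in $\varphi$.

### 2.2 Disclosure

Let $\pi:\Sigma\to\Gamma$ be a map into a finite alphabet. The *view* of a finite or infinite run is the letter-by-letter image of its trace under $\pi$. We consider two kinds of observer, which cover the two observation functions of [1].

- A *synchronous* (letter-to-letter) observer sees the view.
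- For an *erasing* observer, $\pi$ keeps the visible letters and replaces the others by a blank. The observer sees the view with its blanks deleted. The view is then the time-stamped observation.

In both cases the observation is $\theta(w)$, where $w$ is the view and $\theta$ is a Borel map.

**Definition 2.3 (Disclosure).** For a PTS $\mathcal A$, let $N(\mathcal A)$ be the set of views of its non-secret runs, and let
$$W(\mathcal A)=\{w\in\Gamma^\omega\mid \theta(w)\notin\theta(N(\mathcal A))\}.$$
The disclosure of $\mathcal A$ is $Disc(\mathcal A)=\mathbf P_{\mathcal A}(\text{view}\in W(\mathcal A))$. The disclosure $Disc(\mathcal S)$ is its supremum over all implementations of $\mathcal S$.

A run has its view in $W(\mathcal A)$ exactly when all runs with the same observation are secret, so this is the measure of [1]. The complement of $W(\mathcal A)$ is a projection of a Borel set. Hence $W(\mathcal A)$ is universally measurable, and its probability is the supremum of the probabilities of its compact subsets [14]. By definition,
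$$N(\mathcal A')\subseteq N(\mathcal A)\ \Longrightarrow\ W(\mathcal A)\subseteq W(\mathcal A').\tag{1}$$

### 2.3 Implementations *vs* schedulers

Since not every implementation comes from a scheduler, two suprema are distinguished in [1]. They are in fact equal.

**Proposition 2.4.** *For every implementation $\mathcal A$ of $\mathcal S$ there is a scheduler $A$ with $Disc(A)=Disc(\mathcal A)$.*

*Proof.* Consider the Markov chain on $\mathcal R$ with transitions $\delta_{r,s}$. Its first component has the law of $\mathcal A$. Let $A(\rho)$ be the conditional law of the next second component, given that the second components so far form $\rho$. (If $\rho$ has probability zero, choose any allowed distribution.) By convexity, $A$ is a scheduler.

The two components carry the same labels, so $A$ and $\mathcal A$ give the same law to traces. By König's lemma, the set of traces of a PTS is the support of this law. They therefore have the same traces too, and the same disclosure. ∎

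From now on we work with the product $Q$ of $\mathcal S$ and the DPA. A state $q\in Q$ is a state of $\mathcal S$ together with the state of the DPA after reading the trace so far. It has a color $col(q)$, a view letter $\pi(q)$ and a convex set $T(q)$ of distributions on $Q$. Runs and schedulers of $\mathcal S$ correspond to those of the product. We write $c(\rho)$ for the least color seen infinitely often in $\rho$.

## 3 Private memory

### 3.1 Schedulers with private states

**Definition 3.1 (Private states).** A scheduler $C$ has *$k$ private states* if there are a set $M$ of size $k$, an element $m_0\in M$ and maps
$$next(u,q,m)\in T(q),\qquad upd(u,q,m,q')\in M\qquad(u\in\Gamma^+,\ q,q'\in Q,\ m\in M)$$
with the following property. Along each finite run $q_0\dots q_n$, with $u_i$ the view of $q_0\dots q_i$,
$$m_{i+1}=upd(u_i,q_i,m_i,q_{i+1})\quad\text{and}\quad C(q_0\dots q_n)=next(u_n,q_n,m_n).$$
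We write $Disc_k(\mathcal S)$ for the supremum of $Disc(C)$ over these schedulers.

The dependence on the view is unrestricted. The state of the DPA is given for free, so $Disc_k$ may depend on the DPA chosen for the secret.

### 3.2 Lower bounds

**Theorem 3.2.** *The following hold for both kinds of observer.*

1. *For $\mathcal S_1$, some secret recognizable with colors $\{0,1,2\}$ has $Disc=1$ and $Disc_2=0$, and some secret recognizable by a Büchi DPA has $Disc=1$ and $Disc_1=0$. Both statements hold for every DPA recognizing these secrets.*
2. *For another IDTMC $\mathcal S_2$, some DPA with colors $\{1,2,3\}$ gives $Disc=1$ and $Disc_2=0$, and some co-Büchi DPA gives $Disc=1$ and $Disc_1=0$.*

The second item is proved in Appendix A.

*Proof (of item 1).* Let $\varphi$ be the secret of the introduction. It is recognized by giving color $0$ to $a$, color $1$ to $b$ and $e$, and color $2$ to $s$ and $d$. Let $\varphi'$ be the Büchi secret "$a$ or $d$ occurs infinitely often". The map $\pi$ sends all letters but $e$ to a blank.

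Take the scheduler of the introduction, with $L_i$ visits to $s$ in round $i$. All its runs avoiding $e$ satisfy both secrets. It gives up with probability at most $\sum_i(2/3)^{L_i}$, which can be made arbitrarily small. So $Disc=1$ for both.

Now fix one of the two secrets, any DPA for it, and a scheduler $C$ with finitely many private states and $Disc(C)>0$. Then $C$ avoids $e$ with positive probability, and *every run of $C$ avoiding $e$ is secret*. We describe these runs by words over $\{a,b,d\}$, omitting $s$.

A *configuration* is a triple $y=(t,z,m)$ such that some run of $C$ is in $s$ after $t$ letters, with DPA state $z$ and private state $m$. The view is determined by $t$, so $y$ determines the future behavior of $C$. Let the *loss* $\ell(y)$ be the probability of reaching $e$ from $y$. If $\ell(y)\le\frac1{16}$, then each of $a,b,d$ has probability at least $\frac14$, so each successor of $y$ has loss at most $4\ell(y)$. By induction:

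$(*)$ If $\ell(y)\le4^{-L-1}$, every word of length $L$ can be followed from $y$, and it leads to a configuration of loss at most $4^L\ell(y)\le\frac14$.

Write $z\to z'$ if some word of length $p$ over $\{a,b,d\}$ leads the DPA from $z$ to $z'$. Write $z\Rightarrow z'$ if some word of length $p$ over $\{b,d\}$ does. Relations on a finite set form a finite monoid, so we can choose $p\geq1$ making both relations idempotent. They are then transitive, and unchanged if $p$ is replaced by a positive multiple.

By Lévy's zero-one law, some run $(y_t)$ avoiding $e$ has $\ell(y_t)\to0$. Let $z^0$ be a DPA state occurring in infinitely many $y_{kp}$. If $z^0\to z$, then $z$ is also a $\to$-successor of the DPA state of every $y_{(k-1)p}$. So $(*)$ gives:

$(**)$ If $z^0\to z$, then for all large $k$ there is a configuration $(kp,z,\cdot)$, chosen so that its loss tends to $0$ as $k\to\infty$.

Suppose the secret is $\varphi'$ and $C$ has one private state. Then a configuration is determined by $t$ and $z$. By $(*)$ and $(**)$, the word $b^p$ can be followed again and again from a late enough configuration. This gives a non-secret run avoiding $e$, a contradiction.

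Suppose the secret is $\varphi$ and $C$ has two private states. Choose $z^1$ with $z^0\Rightarrow z^1$ such that $Y=\{z\mid z^1\Rightarrow z\}$ is minimal for inclusion. Then the $\Rightarrow$-successors of each $z\in Y$ form exactly $Y$, and $(**)$ applies to all of $Y$.

Call a configuration *quiet* if no word $d^jb$ with $j\geq 0$ can be followed from it. A quiet configuration has loss at least $\frac13$, and its $d$-successor is quiet. From every configuration, some word over $\{b,d\}$ leads to a quiet one. Otherwise we could build a run with infinitely many $b$ and finitely many $a$. Starting from a configuration $(kp,z,\cdot)$ with $z\in Y$, we thus obtain quiet configurations $(kp,z_k,\cdot)$ with $z_k\in Y$, for all large $k$.

There are only two private states. So for large $k$, exactly one configuration $y^*_k$ of the form $(kp,z_k,\cdot)$ has loss below $\frac13$, and $\ell(y_k^*)\to0$ by $(**)$. Choose $v_k\in\{b,d\}^p$ such that $b^pv_k$ leads from $z_k$ to $z_{k+2}$. By $(*)$, for large $k$ this word can be followed from $y_k^*$, and it leads to $y^*_{k+2}$. Concatenating these words gives a run with infinitely many $b$ and finitely many $a$, a contradiction. ∎

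*Remark on time stamps.* For an erasing observer, the view in Definition 3.1 cannot be replaced by the bare observation. In $\mathcal S_1$ that observation is empty until $e$ occurs. Any finite memory could then be merged into the DPA, and the disclosure would be $0$.

## 4 Three private states suffice

**Theorem 4.1.** *For every IDTMC $\mathcal S$, every DPA and both kinds of observer, $Disc(\mathcal S)=Disc_3(\mathcal S)$. If the DPA is Büchi or co-Büchi, then $Disc(\mathcal S)=Disc_2(\mathcal S)$. If it is weak, then $Disc(\mathcal S)=Disc_1(\mathcal S)$.*

We start from an arbitrary scheduler $A$. We first extract from it a fallback that uses no private memory and creates no new non-secret view (Proposition 4.2). We then remove the need to remember which even color a run is aiming for (Proposition 4.3). Finally we forget the rest of the hidden history by averaging (Proposition 4.4). Averaging creates new runs, and the private states serve to divert the harmful ones to the fallback.

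The proof uses only the convexity of the sets $T(q)$. It therefore also covers the linear constraint Markov chains of [4].

**Notations.** Fix a scheduler $A$. We assume that some color is even, since otherwise all disclosures are $0$. The *position* of a finite run is the pair $x=(u,q)$ of its view and its last state. Its *time* is $|u|-1$, and we set $x\cdot q'=(u\,\pi(q'),q')$. The successive positions of a run $q_0q_1\dots$ are written $x_0,x_1,\dots$

Let $D$ be the set of positions of finite runs of $A$. For $x=(u,q)\in D$, let
$$T_A(x)=\{f\in T(q)\mid x\cdot q'\in D\text{ whenever }f(q')>0\}.$$
This set is convex. A scheduler is *confined* if, after each of its finite runs, it chooses in $T_A(x)$, where $x$ is the position of that run. In particular $A$ is confined.

Given a map $\beta$ with $\beta(x)\in T_A(x)$ for all $x\in D$, a *$\beta$-path* is a sequence of positions starting anywhere in $D$, in which each step goes from $x$ to some $x\cdot q'$ with $\beta(x)(q')>0$. The view of an infinite $\beta$-path is the limit of the views of its positions.

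**Proposition 4.2.** *The map $\beta$ can be chosen so that every infinite $\beta$-path whose least recurring color is odd has its view in $N(A)$.*

The order used in the proof adapts the lexicographic comparison of runs from Büchi complementation [9].

*Proof.* For a finite or infinite run $\rho$, let $I_j(\rho)$ be the set of times at which it has color $j$. For finite $\rho$, define
$$\kappa_j(\rho)=\begin{cases}-|I_j(\rho)|&\text{if $j$ is even,}\\[2pt] \sum_{i\in I_j(\rho)}2^{-i}&\text{if $j$ is odd.}\end{cases}$$
Order the vectors $\kappa=(\kappa_0,\kappa_1,\dots)$ lexicographically. For $x\in D$, choose $\rho_x$ with maximal $\kappa$ among the finitely many runs of $A$ with position $x$. Set $\beta(x)=A(\rho_x)$.

Consider a $\beta$-path with positions $x_n=(u_n,q_n)$, view $w$ and odd least recurring color $c$. Write $\rho_n=\rho_{x_n}$. Then $\rho_nq_{n+1}$ is a run of $A$ with position $x_{n+1}$, so
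$$\kappa(\rho_{n+1})\ge\kappa(\rho_nq_{n+1}).$$
Appending a color larger than $c$ leaves $(\kappa_0,\dots,\kappa_c)$ unchanged, and appending $c$ increases it strictly. Hence $(\kappa_0,\dots,\kappa_c)(\rho_n)$ is eventually nondecreasing, but not eventually constant.

Let $j\le c$ be least such that $\kappa_j(\rho_n)$ is not eventually constant. This sequence is eventually nondecreasing. A nondecreasing sequence of nonpositive integers stabilizes, so $j$ is odd. Thus $\kappa_j(\rho_n)$ tends to some $\xi\le2$, and $\kappa_j(\rho_n)<\xi$ for large $n$.

By compactness, a subsequence of $(\rho_n)$ converges to an infinite run $\rho$ of $A$, with view $w$. For even $i<j$, the numbers $|I_i(\rho_n)|$ are bounded, so $I_i(\rho)$ is finite. By dominated convergence, $\sum_{i\in I_j(\rho)}2^{-i}=\xi$. If $I_j(\rho)$ were finite, it would be contained in $I_j(\rho_n)$ for large $n$ in the subsequence, which would give $\kappa_j(\rho_n)\ge\xi$. So $I_j(\rho)$ is infinite. Therefore $c(\rho)$ is odd, and $w\in N(A)$. ∎

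We fix this $\beta$. The next problem, that of forgetting the target color, is solved in [7] by an iterative construction. We instead give the even colors slightly different rewards, so that the optimal value reveals the color. The supermartingale step is classical in gambling theory [10].

**Proposition 4.3.** *Let $K\subseteq\Gamma^\omega$ be compact and let $0<\varepsilon<1$. There are a confined scheduler $B$ and a map $\chi$ from $D$ to the even colors such that the event*
$$G=\{\rho\mid \text{the view of $\rho$ is in $K$, and }\chi(x_n)=c(\rho)\text{ for all large }n\}$$
*satisfies $\mathbf P_B(G)\ge\mathbf P_A(\text{secret, and view}\in K)-\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/3$. Choose distinct rewards $r_c\in[1-\eta,1]$ for the even colors, and $\gamma\in(0,1]$ such that distinct rewards are more than $2\gamma$ apart. Let $F(\rho)=r_{c(\rho)}$ if $\rho$ is secret with view in $K$, and $F(\rho)=0$ otherwise.

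The payoff $F$ depends on a prefix of the run only through its position. So we can define $v(x)$ as the supremum of the expectation of $F$ over confined continuations from $x\in D$. Pasting nearly optimal continuations shows that
$$v(x)\ge\sum_{q':f(q')>0}f(q')\,v(x\cdot q')\qquad\text{for all }f\in T_A(x).$$

Choose a confined $B$ with $\mathbf E_B[F]\ge v(x_0)-\eta\gamma$. Under $B$, the sequence $v(x_n)$ is a bounded supermartingale. It converges almost surely to some $V$ with $\mathbf E_B[V]\le v(x_0)$. Also $v(x_n)\ge\mathbf E_B[F\mid q_0\dots q_n]$, and the right side tends to $F$ almost surely. Hence $V-F\ge0$ almost surely and $\mathbf E_B[V-F]\le\eta\gamma$. Markov's inequality gives $\mathbf P_B(V-F\ge\gamma)\le\eta$.

Let $\chi(x)$ be an even color whose reward is nearest to $v(x)$. A run with $F>0$ and $0\le V-F<\gamma$ belongs to $G$. Since $A$ is confined,
$$\mathbf P_B(F>0)\ge\mathbf E_B[F]\ge\mathbf E_A[F]-\eta\ge\mathbf P_A(F>0)-2\eta.$$
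So $\mathbf P_B(G)\ge\mathbf P_A(F>0)-3\eta$. ∎

A *monitor* consists of $M$, $m_0$ and $upd$ as in Definition 3.1, together with a set $X\subseteq D\times M$. A run *is in $X$* at time $n$ if $(x_n,m_n)\in X$. The next statement is the averaging argument of Derman and Strauch [11], stopped on $X$.

**Proposition 4.4.** *Let $B$ be confined, let $K\subseteq\Gamma^\omega$ be compact, and fix a monitor. There is a confined scheduler $C$ with $|M|$ private states that plays $\beta$ whenever the run is in $X$, and such that*
$$\mathbf P_C(\text{view}\in K,\text{ never in }X)=\mathbf P_B(\text{view}\in K,\text{ never in }X).$$

*Proof.* For $y=(x,m)\in D\times M$, let $R(y)$ be the set of finite runs of $B$ that end with the pair $y$ and are never in $X$. If $R(y)$ is nonempty, let $next(y)$ be the average of the $B(\rho)$ over $\rho\in R(y)$, weighted by their probabilities. Otherwise, and in particular if $y\in X$, let $next(y)=\beta(x)$. By convexity, this defines a confined scheduler $C$.

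Let $\alpha(y)$ be the probability of reaching $y\notin X$ without having been in $X$. Under both $B$ and $C$,
$$\alpha(y')=\sum\alpha(y)\,next(y)(q'),$$
where the sum is over the $y\notin X$ and $q'$ that lead to $y'$. By induction on time, $\alpha$ is the same for both schedulers. Now sum $\alpha(y)$ over the $y\notin X$ of time $n$ whose view is a prefix of a word of $K$, and let $n\to\infty$. Since $K$ is closed, the limit is the probability in the statement. ∎

It remains to choose the monitors.

*Proof (of Theorem 4.1).* By Proposition 2.4, it suffices to approach $Disc(A)$. Fix $0<\varepsilon<1$ and a compact $K\subseteq W(A)$ with $\mathbf P_A(\text{view}\in K)\ge Disc(A)-\varepsilon$. Every run of $A$ with view in $K$ is secret. So Proposition 4.3 gives $B$, $\chi$ and $G$ with $\mathbf P_B(G)\ge Disc(A)-2\varepsilon$.

In each case we build a monitor such that, for the scheduler $C$ of Proposition 4.4:

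- **(a)** $\mathbf P_B(G\text{, and in $X$ at some time})\le2\varepsilon$;
- **(b)** $N(C)\subseteq N(A)$.

This is enough. By (b) and (1) we have $K\subseteq W(C)$, and then by (a),
$$Disc(C)\ge\mathbf P_C(\text{view}\in K)\ge\mathbf P_B(G)-2\varepsilon\ge Disc(A)-4\varepsilon.$$
To prove (b), we use Proposition 4.2: a non-secret run of $C$ that stays in $X$ from some time on has its view in $N(A)$.

*Weak automata.* The color of every run is eventually constant, and on $G$ it is eventually even. Choose $t_0$ such that the runs of $G$ with an odd color after time $t_0$ have $\mathbf P_B$-probability at most $\varepsilon$. Let $M$ be a singleton, and let $X$ consist of the positions of odd color and time greater than $t_0$. Then (a) holds. A non-secret run eventually stays in $X$, which gives (b).

*Co-Büchi automata.* Runs of $G$ see color $1$ finitely often, so we can choose $t_0$ in the same way. Let $M=\{0,\dagger\}$ and $X=D\times\{\dagger\}$. The monitor starts in $0$ and moves to $\dagger$ forever on seeing color $1$ after time $t_0$. Again (a) holds, and every non-secret run eventually stays in $X$.

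*Arbitrary automata.* Choose $t_0$ such that, outside a set of $\mathbf P_B$-probability at most $\varepsilon$, the runs of $G$ satisfy $\chi(x_n)=c(\rho)$ and $col(q_n)\ge c(\rho)$ for all $n\ge t_0$. Then choose $t_0<t_1<\cdots$ such that
$$\mathbf P_B\big(G\text{, and $c(\rho)$ does not occur during }(t_i,t_{i+1}]\big)\le\varepsilon2^{-i-1}.$$

Let $M=\{0,1,\dagger\}$ and $X=D\times\{\dagger\}$. The memory is $0$ up to time $t_0$, and $\dagger$ is absorbing. For $n>t_0$ and $m_{n-1}\neq\dagger$, the update is as follows.

1. If $\chi(x_n)\ne\chi(x_{n-1})$ or $col(q_n)<\chi(x_n)$, then $m_n=\dagger$.
2. Otherwise, let $m'=1$ if $m_{n-1}=1$ or $col(q_n)=\chi(x_n)$, and let $m'=0$ if not.
   - If $n$ is not one of the $t_i$, then $m_n=m'$.
   - If $n$ is one of the $t_i$, then $m_n=0$ when $m'=1$, and $m_n=\dagger$ when $m'=0$.

The choice of the $t_i$ gives (a). Along a run that never reaches $\dagger$, the map $\chi$ has a constant even value $c$ from time $t_0$ on. After $t_0$ no smaller color occurs, and $c$ occurs in each $(t_i,t_{i+1}]$. Such a run is secret. So every non-secret run eventually stays in $X$, which gives (b).

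*Büchi automata.* Here we save a state by letting runs come back from the fallback. Call a position *live* if its view is a prefix of a word of $K$.

For each time $h$ there is $h^+>h$ such that every $\beta$-path from a position of time $h$ to a live position of time $h^+$ sees color $0$ during $(h,h^+]$. Otherwise König's lemma would give an infinite $\beta$-path with view in $K$ and eventually only color $1$. Its view would be in $N(A)$ by Proposition 4.2, contradicting $K\subseteq W(A)$.

Choose $0=t_0<h_0<t_1<h_1<\cdots$ with $t_{i+1}=h_i^+$ and
$$\mathbf P_B\big(G\text{, and color $0$ does not occur during }(t_i,h_i]\big)\le\varepsilon2^{-i-1}.$$
Let $M=\{0,1\}$. For $n\in(t_i,t_{i+1}]$, the memory is $1$ exactly when color $0$ has occurred during $(t_i,n]$. Put $(x,m)$ in $X$ if $x$ is not live, or if $m=0$ and the time of $x$ lies in some $[h_i,t_{i+1})$. Then (a) holds.

Consider a run of $C$ with view in $K$. If it saw no color $0$ during some $(t_i,t_{i+1}]$, it would follow $\beta$ from time $h_i$ to time $h_i^+$, contradicting the choice of $h_i^+$. So it is secret. A non-secret run therefore has its view outside the closed set $K$, and it eventually stays in $X$. This gives (b). ∎

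## 5 Complexity of disclosure with modal edges

The definition of $Disc(\mathcal S)$ quantifies over infinite implementations and, inside each of them, over infinite runs. It is not apparent that the threshold problem is even arithmetical. For a synchronous observer, Theorem 4.1 turns it into a control problem with finitely many hidden states.

A *partially observable MDP* (POMDP) has finitely many states and actions, and each state emits a signal. A strategy chooses actions, possibly at random, from the *visible history* of past actions and signals. The *value* of an objective is the supremum of its probability over strategies. Pure strategies give the same supremum [15].

**Proposition 5.1.** *From an IDTMC $\mathcal S$ with rational bounds, a DPA and a synchronous observer, one can compute a POMDP with rational probabilities and an $\omega$-regular set of visible histories whose value is $Disc(\mathcal S)$.*

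*Proof.* For $\Theta\subseteq Q$, let $T(q,\Theta)$ be the set of $f\in T(q)$ with support $\Theta$. It is defined by finitely many rational linear constraints, strict or not. When it is nonempty, its closure is a computable rational polytope.

The POMDP has state set $P=Q\times\{0,1,2\}$. It starts in the initial state of $Q$ with memory $0$, and $(q,m)$ emits $\pi(q)$. An action gives three objects for each $p=(q,m)$:

- a set $\Theta_p$ with $T(q,\Theta_p)\ne\emptyset$;
- a vertex $\nu_p$ of the closure of $T(q,\Theta_p)$;
- a map $\mu_p:Q\to\{0,1,2\}$.

Under this action, $p$ moves to $(q',\mu_p(q'))$ with probability $\nu_p(q')$. The pairs $(q',\mu_p(q'))$ with $q'\in\Theta_p$ are the *declared successors* of $p$.

An infinite visible history is winning if every path of declared successors from the initial state that matches its actions and signals is secret. The complement of this set is recognized by a nondeterministic parity automaton on $P$. The objective is therefore effectively $\omega$-regular.

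Let $C$ have three private states. After the view $u$, let the strategy take the support of $next(u,p)$ as $\Theta_p$ and take $\mu_p=upd(u,p,\cdot)$. Let it draw $\nu_p$ afresh, with mean $next(u,p)$. The sequence of states then has the same law as under $C$. The declared paths with view $w$ are exactly the runs of $C$ with view $w$, so a history wins exactly when its view is outside $N(C)$. This has probability $Disc(C)$. By Theorem 4.1, the value is at least $Disc(\mathcal S)$.

Conversely, a pure strategy gives an action for each view. Define a scheduler with updates $\mu_p$ that plays $(1-\varepsilon_n)\nu_p+\varepsilon_nf$ at time $n$, where $f\in T(q,\Theta_p)$ and $\varepsilon_n=\varepsilon2^{-n-1}$. This distribution lies in $T(q,\Theta_p)$, so the runs of the scheduler are again the declared paths. Its law is within $\varepsilon$ of that of the strategy in total variation. Hence $Disc(\mathcal S)$ is at least the value. ∎

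**Theorem 5.2.** *Given an IDTMC with rational bounds, a DPA, a synchronous observer and a rational $\tau$, deciding whether $Disc(\mathcal S)>\tau$ is $\Pi^0_2$-complete. Hardness holds for $\tau=0$ and a Büchi DPA, and it also holds for erasing observers.*

The proof is in Appendix B. The hardness reduction uses open intervals, as allowed in [1].

## 6 Conclusion

To approach the worst-case disclosure of an IDTMC, a scheduler needs the time-stamped observation, the current product state and at most three private states. The number three is optimal, and it depends neither on the size of the specification nor on the number of colors.

Two questions remain open here. The first is whether a bounded number of private states suffices to *attain* the supremum when some scheduler attains it. The second is whether the $\Pi^0_2$ upper bound extends to erasing observers. Theorem 4.1 covers them, but Proposition 5.1 does not, because different views can then have the same observation.

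## A Proof of Theorem 3.2, item 2

In $\mathcal S_2$ each state is its own label, only $e$ is visible, and $s$ is initial. The edges are
$$s\xrightarrow{[0,1]}s_1,s_2\qquad s_1\xrightarrow{[\frac12,1]}b\qquad s_1\xrightarrow{(0,1]}a,d\qquad s_2\xrightarrow{[\frac12,\frac12]}a,e\qquad a,b,d\xrightarrow{[1,1]}s\qquad e\xrightarrow{[1,1]}e.$$
Both automata store only the last letter.

- The co-Büchi secret $\psi$ says that $d$ and $e$ occur finitely often.
- The secret $\psi'$ requires in addition infinitely many $a$. Its automaton gives color $1$ to $d$ and $e$, color $2$ to $a$, and color $3$ to the other letters.

Consider the scheduler that goes to $s_1$ and, in cycle $t\ge0$, gives probability $\frac14$ to $a$ and $\varepsilon2^{-t-2}$ to $d$. After a $d$, or after a round without $a$, it goes to $s_2$ forever. All its runs avoiding $e$ satisfy both secrets. With long enough rounds, it switches with probability at most $\varepsilon$. So $Disc=1$ for both secrets.

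Now let $Disc(C)>0$. As before, $C$ avoids $e$ with positive probability, and all its runs avoiding $e$ are secret. Configurations at $s$ are now pairs $(t,m)$.

Suppose the secret is $\psi$ and $C$ has one private state. To avoid $e$ with positive probability, it must give positive probability to $s_1$ in all late cycles. Then some run avoiding $e$ has infinitely many $d$, a contradiction.

Suppose the secret is $\psi'$ and $C$ has two private states. Call a configuration *quiet* if $s_1$ cannot be reached from it. Some configuration is quiet, since otherwise some run has infinitely many $d$. A quiet configuration has a quiet successor, and it leads to $e$ almost surely. So for large $t$ there is exactly one configuration $y_t$ that is not quiet.

Since $e$ is avoided with positive probability, the probability of moving from $y_t$ to $y_{t+1}$ tends to $1$. In any cycle, $a$ and $d$ together have probability at most $\frac12$. Hence $b$ leads from $y_t$ to $y_{t+1}$ for all large $t$. This gives a run avoiding $e$ with finitely many $a$, a contradiction. ∎

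## B Proof of Theorem 5.2

### B.1 Membership

We adapt the argument of [12] for probabilistic Büchi automata. Take the POMDP of Proposition 5.1, with state set $P$, and a DPA $Z$ for its objective. In this subsection, colors are those of $Z$.

Consider the finitely many triples $(c,z,E)$, where $c$ is an even color, $z$ is a state of $Z$ and $E\subseteq P$. A *block from $z$* is a pure strategy for some number $n\ge1$ of steps, together with a label $(c_o,E_o)$ for each visible history $o$ of length $n$. Let $z_o$ be the state reached from $z$ on $o$. Given a family $\mathcal F$ of triples, the block *lands* if $(c_o,z_o,E_o)\in\mathcal F$ and the final state of the POMDP is in $E_o$.

We claim that the value exceeds $\tau$ if and only if some family $\mathcal F$ satisfies both of the following.

- **(i)** From the initial states of the POMDP and of $Z$, some block lands with probability greater than $\tau$.
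- **(ii)** For all $(c,z,E)\in\mathcal F$ and $k\ge1$, some block from $z$ has the following property. From each $p\in E$, with probability greater than $1-1/k$, it lands with $c_o=c$ and the least color seen at steps $1,\dots,n$ is $c$.

Blocks are finite objects, and their probabilities are computable rationals. There are finitely many families. The claim thus gives a $\Pi^0_2$ condition.

Assume (i) and (ii). Play the block of (i), then the blocks that (ii) provides for the successive labels, with $\sum_i1/k_i$ small. If a label falls outside $\mathcal F$, continue arbitrarily. Labels depend only on the visible history, so this is a strategy. With probability greater than $\tau$ all blocks succeed, and then the least recurring color is even.

For the converse, let $Win_c$ be the event that no color below $c$ occurs after the start and $c$ occurs infinitely often. Let $\mathcal F$ consist of the triples with
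$$\sup_{\sigma\text{ pure}}\ \min_{p\in E}\ \mathbf P^\sigma_{p,z}(Win_c)=1,$$
where an empty minimum is $1$. Choose $\delta>0$ such that this quantity is below $1-\delta$ for every other triple.

For a pure strategy $\sigma$ and a history $o$, let $E^c_o$ be the set of states from which the continuation of $\sigma$ after $o$ achieves $Win_c$ with probability greater than $1-\delta$. By the choice of $\delta$, we have $(c,z_o,E_o^c)\in\mathcal F$.

Write $p_n$ and $o_n$ for the state and the visible history at time $n$. For each $j$, apply Lévy's law to the event "$Win_c$ holds from time $j$". This event implies that $Win_c$ holds from every later time. We obtain:

$(\ddagger)$ Almost surely, if the least recurring color is $c$, then $p_n\in E^c_{o_n}$ for all large $n$.

For (ii), take $\sigma$ achieving $Win_c$ with probability greater than $1-1/k$ from each $p\in E$. Cut it at a large time $n$ and use the labels $(c,E_o^c)$. By $(\ddagger)$, this block is as required.

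For (i), take a pure $\sigma$ that wins with probability greater than $\tau$. Let $c_o$ be the even color most likely to be the least recurring one, given $o$. That color is determined by the infinite visible history. So by Lévy's law, on almost every winning play, $c_{o_n}$ equals it for large $n$. By $(\ddagger)$, cutting $\sigma$ at a large time with the labels $(c_o,E_o^{c_o})$ gives (i). ∎

### B.2 Hardness

We use the following result of Chadha, Sistla and Viswanathan [13] (see also [12]). Given a probabilistic finite automaton with rational probabilities, deciding whether the cut-point $1$ is isolated is $\Sigma^0_2$-complete. Equivalently, deciding whether its acceptance probabilities satisfy $\sup_v acc(v)=1$ is $\Pi^0_2$-complete. Reductions from probabilistic automata to disclosure also appear in [6].

Let the automaton have states $R$, initial state $r_0$ and nonempty alphabet $\Lambda$. Put $\Lambda'=\Lambda\cup\{\#\}$. The IDTMC starts in $r_0$ and has the following states, where $a,b$ range over $\Lambda'$.

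- Each $r\in R$ has label $\circ$ and an edge $[0,1]$ to each $(r,a)$.
- Each $(r,a)$ has label $\circ$ and edges $(0,1)$ to $\langle r,a\rangle$ and to each $d_b$ with $b\ne a$.
- Each $\langle r,a\rangle$ has label $a$. For $a\in\Lambda$, it moves to $R$ with the probabilities of the automaton. For $a=\#$, it moves to $r_0$ if $r$ is accepting, and to an absorbing state with label $\bot$ otherwise.
- Each *decoy* $d_b$ has label $b$. It moves through two states with label $\bullet$ and then to a uniformly chosen decoy.

The letters $\circ$ and $\bullet$ are sent to a blank, and the others are visible. The secret is that the factor $\#\circ$ occurs infinitely often, which a Büchi DPA recognizes. So the secret runs are those that avoid $\bot$ and the decoys and contain infinitely many $\#$.

Suppose two secret runs of a scheduler have different observations, with $a\ne b$ at the first difference. Just before producing $a$, the first run can move to $d_b$ and then imitate the second run forever. So the second run does not disclose the secret, and by symmetry neither does the first. Hence all disclosing runs share one sequence of visible letters $v_1\#v_2\#\cdots$, and the disclosure is at most $\prod_j acc(v_j)$. If $\sup_v acc(v)<1$, this product is $0$.

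If the supremum is $1$, choose words with $acc(v_j)\ge1-\varepsilon2^{-j}$ for $j\ge1$. In cycle $i\ge1$, let the scheduler select the $i$-th letter of $v_1\#v_2\#\cdots$ and give total probability $\varepsilon2^{-i}$ to the decoys. A run that enters a decoy or $\bot$ departs visibly from this word. So all runs that produce the word are secret, and they have probability at least $1-2\varepsilon$.

Thus, for both kinds of observer, $Disc(\mathcal S)=1$ if $\sup_v acc(v)=1$, and $Disc(\mathcal S)=0$ otherwise. ∎
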